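# Boosted Trees with Attention Capture Every Low-Rank Set Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-Trees are decision trees that pool item features over selected subsets of their input. Their boosted ensembles often match neural networks on set-valued data, but it has not been known which functions such ensembles can represent compactly. We answer this up to a quasi-polynomial. The governing quantity is the Hankel rank, the rank of the matrix that lists the values of a function on unions of two sets. Every bounded set function of rank $r$ is uniformly approximated by quasi-polynomially many Set-Trees of polylogarithmic depth, with quasi-polynomial total weight, on only $r+1$ item features. Conversely, every such ensemble is close to a function of quasi-polynomial rank. Hence boosted Set-Trees simulate every deterministic architecture that computes a set function through a narrow bottleneck. We also show that a single tree cannot do so.

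## 1. Introduction

Hirsch & Gilad-Bachrach (2021) introduced Set-Trees and found that their boosted ensembles compete with recurrent networks and with DeepSets (Zaheer et al., 2017). Their theory leaves this finding unexplained. Their universality proof spends one tree on each possible input, and their impossibility theorem assumes $P\ne NP$. The underlying question is whether a compact network can compute a set function that no compact ensemble can approximate.

We show that the answer is negative for all deterministic architectures with a narrow bottleneck, if "compact" allows quasi-polynomial size. Such architectures compute functions of low Hankel rank, and we convert low rank into trees. Attention carries the construction: each tree cuts the sorted input into a few intervals and sums one feature over each interval.

Our contributions are: (1) A simulation of every bounded low-rank set function by a Set-Tree ensemble (Theorem 1). (2) A converse, which completes a characterization of these ensembles and gives unconditional lower bounds (Theorem 2). (3) A simulation of multi-pass recurrent networks and, more generally, of two-party protocols (Corollary 2). (4) Proofs that the last simulation fails for single trees and for randomized protocols (Theorems 3 and 4).

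These results concern representation. The item features depend on the target, as the item network of DeepSets does, and we do not give an efficient training algorithm.

## 2. Related Work

**Models for sets.** Zaheer et al. (2017) and Wagstaff et al. (2019) study universality and the pooled dimension it requires. Closer to us, DeBenedetto & Chiang (2020) show that an $r$-state multiset automaton over $m$ symbols is a limit of diagonal ones with $\binom{2m+r}{r-1}$ states.

**Decomposing low-rank functions.** Ramya & Tengse (2022) relate such diagonalization to Waring rank. Shpilka (2025) decomposes a degree-$n$ form of border Waring rank $r$ into $n\,r^{O(\sqrt r)}$ powers. These results do not bound the coefficients. Without such a bound, even a short decomposition cannot be rounded to small trees. Norm bounds for commuting operators are studied as von Neumann inequalities (Dixon, 1976; Hartz et al., 2022), which assume contractions on a Hilbert space. We assume only that the function is bounded.

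**Streaming and lifting.** Streaming algorithms that tolerate deletions and very long streams reduce to linear sketches (Li et al., 2014; see also Kallaugher & Price, 2020). Feldman et al. (2010) make symmetric one-pass computations mergeable. Protocols reduce to single decision trees when the inputs are combined by XOR (Hatami et al., 2018) or by AND (Knop et al., 2021). For multiset union, we show that the single-tree statement is false and an ensemble statement is true.

**Borrowed tools.** We use the algebra of a Hankel matrix (Fliess, 1974), approximately multiplicative functionals (Johnson, 1986), Waelbroeck's (1954) functional calculus, cover-free families (Kautz & Singleton, 1964), Auerbach bases, and a Dyson-type expansion. The idea that logarithmically many generic elements control a small algebra goes back to Eakin & Sathaye (1976).

## 3. Notation and Motivation

Items come from $X=\{1,\dots,m\}$, so $\log m$ is the number of bits in an item. "Set" means multiset, and $A+B$ is the union with multiplicities. A *set function* is a real function on sets of size at most $n$, extended by zero to larger sets. Its *Hankel rank* is the rank of the matrix $(f(A+B))_{A,B}$. All approximations are uniform over sets of size at most $n$.

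An item $x$ is presented to a tree through real features $x_j$. A node of a Set-Tree operates on a subset $S'$ of the input and tests

$$|S'|^{-\beta}\sum_{x\in S'}x_j^{\alpha}\ge\theta .$$

Its descendants may operate on the whole input, on the attention-set $\{x\in S':x_j^\alpha\ge\theta/|S'|^{1-\beta}\}$, or on the complement of that set in $S'$. An *ensemble* is a sum of Set-Trees. Its *weight* is the sum, over its trees, of the largest absolute leaf value.

For lower bounds we use only the following property. Call the sizes $|S'|$ and the test outcomes along a path the *history* of the input. The history so far determines a set $Y\subseteq X$ such that $S'$ consists of the input items lying in $Y$. Given $|S'|$, the test is a linear inequality in the multiplicities. This also holds for the maximum, the minimum, the geometric mean and the convention that undefined tests fail, since $X$ is finite. Therefore:

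> **Cell property.** A Set-Tree of depth $d$ is constant on each of at most $(2n+2)^d$ cells, which partition the inputs. A cell consists of the inputs satisfying at most $d$ conditions "exactly $a$ items lie in $Y$" and at most $d$ linear inequalities.

To see why rank should matter, consider $\prod_{x\in S}h(x)$ with $h$ complex and $|h|\le1$. It is determined by the sums of $\log|h|$ and $\arg h$, so a tree can approximate it. A function of rank $r$ is an entry of a similar product of commuting $r\times r$ matrices. The difficulty is that these matrices need not be diagonalizable, even approximately.

## 4. From Rank to Trees

Throughout this section $r\ge1$ and $0<\varepsilon<1$, and we put

$$k=\lfloor\log_2r\rfloor+1,\qquad N=2rn/\varepsilon .$$

All implied constants are absolute.

### 4.1. Approximate Characters

Let $R$ be a commutative complex Banach algebra of dimension $r$ with $\|1\|=1$. An *$\eta$-character* is a linear functional $\theta$ with $\|\theta\|=\theta(1)=1$ and

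$$|\theta(ab)-\theta(a)\theta(b)|\le\eta\|a\|\|b\|\qquad(a,b\in R).$$

These form a nonempty compact set $\Theta$. Define the seminorm $\rho(a)=\max_{\theta\in\Theta}|\theta(a)|$.

An element killed by all exact characters is nilpotent, but its powers may take $r$ steps to decay. Approximate characters reduce this to polylogarithmically many steps.

**Lemma 1.** *There are an absolute constant $C_0$ and an integer $\kappa=O(k^9)$, depending only on $k$, such that for $0<\eta\le2^{-C_0k}$, $\|g\|\le1$ and $s\ge1$,*

$$\|g^s\|\le\eta^{-\kappa}\,(\rho(g)+\eta)^s .$$

This is the main technical step. Its proof is in the supplementary material below.

### 4.2. Segmented Products

Given $h_1,\dots,h_r:X\to\mathbb C$, write $h_i(B)=\prod_{x\in B}h_i(x)$. A *segmented product* on words of length $\ell$ cuts the word at fixed positions into nonempty segments $B_1,\dots,B_q$ and returns $h_{i_1}(B_1)\cdots h_{i_q}(B_q)$, for fixed indices $i_1,\dots,i_q$.

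**Lemma 2.** *Let $|f|\le1$ have Hankel rank $r$. There are $h_1,\dots,h_r$ with $|h_i|\le1$ such that, for each $\ell\le n$, the restriction of $f$ to words of length $\ell$ is within $\varepsilon/2$ of a linear combination of segmented products with $O(k^9)$ segments. The number of terms and the sum of the absolute coefficients are at most $N^{O(k^9)}$.*

*Proof.* **The algebra.** Let $V$ be the complex span of the translates $f(A+\cdot)$, with the supremum norm. The shifts $(T_xF)(B)=F(B+\{x\})$ are commuting contractions on $V$. Let $R$ be the unital algebra they generate, with the operator norm.

The map $a\mapsto af$ sends $R$ onto $V$. It is injective, because $af=0$ forces $a$ to kill every translate of $f$. Thus $\dim R=r$. For a word $B$, put $T_B=\prod_{x\in B}T_x$. Then $f(B)=\lambda(T_B)$, where $\lambda(a)=(af)(\emptyset)$ and $\|\lambda\|\le1$.

Take $\eta=N^{-C_1}$, with $C_1$ so large that $\eta\le\min(2^{-C_0k},\varepsilon/2)$ and $28rn^2\eta\le\sqrt\eta$. Put $\tau=n\eta\le1$ and $s=2\kappa+2$.

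**A first approximation.** From the compact set $\Theta\cup\{\varphi\in R^*:\|\varphi\|\le\tau\}$, choose a basis $\varphi_1,\dots,\varphi_r$ of largest absolute determinant. Let $e_1,\dots,e_r\in R$ be the dual basis. By Cramer's rule, $|\varphi(e_i)|\le1$ for every $\varphi$ in that set. Hence

$$\rho(e_i)\le1,\qquad\|e_i\|\le1/\tau .$$

Define $h_i(x)=\varphi_i(T_x)$. Put $P(\emptyset)=1$, and $P(B)=\sum_ih_i(B)e_i$ for nonempty $B$. Note that $P(x)=T_x$. Let $E(B)=T_B-P(B)$.

For $1\le|B|\le n$ we have $|\varphi_i(T_B)-h_i(B)|\le2\tau$. If $\varphi_i\in\Theta$, this follows by removing one letter at a time. Otherwise both terms have modulus at most $\tau$. Consequently

$$\|E(B)\|\le2r,\qquad\rho(E(B))\le2r\tau .$$

So the error need not be small in norm, but it is small on approximate characters.

**Products of errors.** For $B=xB'$ define

$$\delta(B)=P(x)P(B')-P(B)=E(B)-T_xE(B').$$

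Then $\|\delta(B)\|\le4r$ and $\rho(\delta(B))\le4r\tau+2r\eta\le6r\tau$. For any $s$ such elements, polarization with independent uniform signs $\epsilon_i$ gives

$$\delta_1\cdots\delta_s=\frac{(4rs)^s}{s!}\,\mathbb E\big[\epsilon_1\cdots\epsilon_s\,g^s\big],\qquad g=\frac1{4rs}\sum_i\epsilon_i\delta_i .$$

Here $\|g\|\le1$ and $\rho(g)+\eta\le2.5\tau$. Since $s^s/s!\le e^s$, Lemma 1 yields

$$\|\delta_1\cdots\delta_s\|\le\eta^{-\kappa}(28r\tau)^s. \tag{1}$$

**The expansion.** For every word $w$, telescoping gives

$$T_w=P(w)+\sum_{w=w'B,\ B\ne\emptyset}T_{w'}\,\delta(B).$$

Applying this identity $s$ times,

$$T_w=\sum_{j<s}\ \sum_{w=B_0\cdots B_j}P(B_0)\delta(B_1)\cdots\delta(B_j)+\sum_{w=B_0\cdots B_s}T_{B_0}\delta(B_1)\cdots\delta(B_s),$$

where only $B_0$ may be empty. The last sum has at most $n^s$ terms. By (1), its norm is at most

$$\eta^{-\kappa}(28rn^2\eta)^s\le\eta^{s/2-\kappa}=\eta\le\varepsilon/2 .$$

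Discard it, expand each $\delta$ and $P$ in the basis $(e_i)$, and apply $\lambda$. This leaves at most $sr(2nr^2)^s$ segmented products. Each has at most $2s$ segments and a coefficient of modulus at most $\tau^{-2s}$. ∎

### 4.3. Attention

Lemma 2 holds for every ordering of the input. In sorted order the segments are intervals, up to ties at their ends, and attention can select intervals.

**Theorem 1.** *Let $|f|\le1$ have Hankel rank $r$. There are $r+1$ integer item features and a Set-Tree ensemble on them that is within $\varepsilon$ of $f$. The number of trees and the weight are at most $N^{O(k^9)}$. The depth is $O(k^9\log m+k^{18}\log N)$.*

In particular, if $r$ and $1/\varepsilon$ are at most $2^{\operatorname{polylog}n}$ and items have $\operatorname{polylog}n$ bits, the trees have depth $\operatorname{polylog}n$. We have not optimized the exponents.

*Proof.* Apply Lemma 2. Let $\Lambda=N^{O(k^9)}$ bound the sum of absolute coefficients over all lengths, and put $Q=\lceil4n\Lambda/\varepsilon\rceil$. Each $h_i(x)$ is within $2/Q$ of a number

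$$\hat h_i(x)=\exp\big((-a+\sqrt{-1}\,b)/Q\big)$$

with integers $0\le a\le Q^2$ and $0\le b\le7Q$. Replacing $h$ by $\hat h$ adds error at most $2n\Lambda/Q\le\varepsilon/2$.

Give $x$ the features $x_i=a+(nQ^2+1)b$ for $1\le i\le r$, and the key $x_0=x$. The sum of $x_i$ over at most $n$ items determines the product of $\hat h_i$ over them.

A mean node ($\alpha=\beta=1$) on the key creates $\{x\ge\theta\}$ and its complement, whatever its outcome. Two nested mean nodes therefore create any interval. On an interval, the size ($\alpha=\beta=0$) and each feature sum ($\alpha=1,\beta=0$) are nonnegative integers. Binary search with positive thresholds finds them in depth $O(\log(nQ))$.

We build one tree per term. Suppose the term has length $\ell$, segment ends $p_1<\dots<p_q=\ell$ and indices $i_1,\dots,i_q$. The tree outputs zero unless $|S|=\ell$. Otherwise it does the following for each $j\le q$.

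1. It finds the item $v_j$ in sorted position $p_j$ by binary search. This is the largest $v$ such that at least $\ell-p_j+1$ items are $\ge v$.
2. It counts the items $\ge v_j$ and $>v_j$. This locates all copies of $v_j$ in the sorted word.
3. It sums feature $i_j$ over the items strictly between $v_{j-1}$ and $v_j$, where $v_0=0$. All these items lie in segment $j$.

Every item is accounted for in step 2 or step 3, so the leaf determines the rounded term. It outputs the real part, whose modulus is at most that of the coefficient. The depth is $O(k^9(\log m+\log(nQ)))$, as claimed. ∎

## 5. Theoretical Properties

### 5.1. A Characterization

The next theorem shows that ensembles reach no further than low rank.

**Theorem 2.** *An ensemble of depth $d\ge1$ and weight $W$, on arbitrary real features, is within $\varepsilon$ of a set function of Hankel rank at most $(1+W/\varepsilon)^2(2mn)^{O(d)}$.*

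*Proof.* Let $\|F\|_*$ be the least total variation of a complex measure $\nu$ on the torus $\mathbb T^X$ with $F(S)=\int\prod_{x\in S}z_x\,d\nu(z)$ for $|S|\le n$. This norm is submultiplicative, by convolution. The indicator of "exactly $a$ items lie in $Y$" has norm at most $1$.

Now consider a linear inequality. Its truth table on our inputs is a linear feasibility problem in $m+1$ unknowns, with integer coefficients of modulus at most $n$. By Cramer's rule, it can be realized with integer weights of modulus $2^{O(m\log(2mn))}$. The $L^1$ norm of a Dirichlet kernel is logarithmic in its length, so the indicator of the inequality has norm $O(m\log(2mn))$.

By the cell property, the ensemble has norm at most $\Lambda=W(2mn)^{O(d)}$. Sample $t=O(1+\Lambda^2\varepsilon^{-2}n\log(2m))$ points from $|\nu|$, normalized. Hoeffding's inequality and a union bound over at most $(m+1)^n$ inputs give an $\varepsilon$-approximation by the real part of a combination of $t$ products. Each product, truncated at size $n$, has Hankel rank at most $n+1$. ∎

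Theorems 1 and 2 combine, after rescaling the approximant, as follows.

**Corollary 1.** *Let $|f_n|\le1$ be set functions whose items have $\operatorname{polylog}n$ bits. The following are equivalent.*

1. *For each fixed $\varepsilon$, $f_n$ is within $\varepsilon$ of a set function of Hankel rank $2^{\operatorname{polylog}n}$.*
2. *For each fixed $\varepsilon$, $f_n$ is within $\varepsilon$ of an ensemble of depth $\operatorname{polylog}n$ whose size and weight are $2^{\operatorname{polylog}n}$.*

Theorem 2 also gives explicit lower bounds. For $n=2m$, the Hankel matrix of the $\pm1$ function "some item is repeated" contains the disjointness matrix. Every entrywise $2/3$-approximation of that matrix has rank $2^{\Omega(\sqrt m)}$ (Razborov, 2003). An ensemble with error $1/3$ thus needs $d\log n+\log(1+W)=\Omega(\sqrt n)$.

### 5.2. Other Architectures

A *$c$-bit protocol* for $f$ lets two parties, holding $A$ and $B$ with $|A|+|B|\le n$, produce a $c$-bit transcript that determines $f(A+B)$.

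**Corollary 2.** *Let $|f|\le1$ have a deterministic $c$-bit protocol, and put $L=c+\log(2mn/\varepsilon)$. Then $f$ is within $\varepsilon$ of an ensemble of depth $O(L^{19})$ whose size and weight are $2^{O(L^{10})}$.*

*Proof.* Each transcript defines a rectangle, and the matrix $\mathbf 1[|A|+|B|\le n]$ has rank $n+1$. Hence $r\le(n+1)2^c$, and Theorem 1 applies. ∎

This covers any recurrent network with $b$ bits of state that makes $p$ passes and outputs $f$ in every input order, with $c=2pb+O(\log n)$. Its intermediate states may depend on the order. It also covers networks whose items interact only through exact sums or maxima with few bits in total.

For $\pm1$ labels and $\varepsilon=1/2$, the sign of the ensemble is always correct. Moreover, under every distribution, one of its trees, scaled to $[-1,1]$, has correlation at least $1/(2W)$ with the label. This is the weak-learning condition used by boosting.

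### 5.3. Single Trees

The ensemble in Corollary 2 cannot be replaced by one tree. We use two known facts.

- A list of $M$ real polynomials of degree at most $D$ in $p$ variables has at most $(O(DM))^p$ sign patterns, zeros included (Warren, 1968; Pollack & Roy, 1993).
- If the positive entries of a sign matrix are partitioned into $K$ rectangles, the matrix has a deterministic protocol with $O(\log^2(2K))$ bits (Yannakakis, 1991).

**Theorem 3.** *For infinitely many $n$ there is a $\pm1$ set function, with $m\le n$, that has a deterministic $O(\log^4n)$-bit protocol, while every Set-Tree computing it, on any features, has depth $\Omega(n^{1/4}/\log^4n)$.*

*Proof.* For large $\mu$, divide $X$ into $t=\lceil\log_2\mu\rceil+1$ types of $\mu$ items each. Put $m=t\mu$ and $n=5m^2$. For each type $i$ and each $j\le\mu$, let $U^i_j$ be the set of values of $\sigma=\lfloor\sqrt\mu/2\rfloor$ independent uniform items of type $i$. Let $q=\lfloor c\sqrt\mu/\log^2\mu\rfloor$ for a small constant $c$. With positive probability, both of the following hold.

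- **(a)** For $j\ne j'$, some type $i$ has $U^i_j\cap U^i_{j'}=\emptyset$.
- **(b)** For every type $i$ and every subspace $V\subseteq\mathbb R^\mu$ of dimension at most $q$, fewer than $\mu/t$ indices $j$ admit a vector $v\in V$ with $v\ge\mathbf 1_{U^i_j}$ and mean below $2/3$.

Indeed, (a) fails with probability at most $\mu^24^{-t}\le1/4$. If (b) fails, the vectors $v-\mathbf 1$, padded with zero rows, form a $\mu\times\mu$ matrix of rank at most $q+1$. Such matrices have $\mu^{O(q\mu)}$ sign patterns. In each relevant row, fewer than $2\mu/3$ entries are nonnegative, and these include $U^i_j$. So (b) fails with probability at most

$$t\,2^\mu\,\mu^{O(q\mu)}(2/3)^{\sigma\mu/t}=o(1).$$

Let $f(S)=1$ if, for some $j$ and every $i$, more than half of the type-$i$ items of $S$ lie in $U^i_j$. Otherwise let $f(S)=-1$. By (a), such a $j$ is unique. Specifying $j$ and each party's $2t$ relevant counts partitions the positive entries into at most $\mu(n+1)^{4t}$ rectangles. This gives the protocol.

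Suppose a tree of depth $d$ computes $f$. Put $B=d\log_2(2n+2)$, and assume $B+2d+1\le q$. The inputs with multiplicities $4m\mathbf 1+ms$, for $s\in\{0,1\}^X$, are all negative. Some cell contains at least $2^{m-B}$ of them. Their vectors $s$ have an affine basis $s_0,\dots,s_u$ with $u\ge m-B$.

Let $E$ be the subspace of $\operatorname{span}(s_a-s_0)$ on which the cell's linear forms vanish. Let $E_i\subseteq\mathbb R^\mu$ consist of the vectors in $E$ that are supported on type $i$ and sum to zero. Each $E_i^\perp$ has dimension at most $q$. By (b), some $j$ admits no vector $v\in E_i^\perp$ for any type $i$. For this $j$, linear programming duality gives

$$\max\{\langle\mathbf 1_{U^i_j},y\rangle:y\ge0,\ y-\mathbf 1\in E_i\}=\min\{\langle v,\mathbf 1\rangle:v\in E_i^\perp,\ v\ge\mathbf 1_{U^i_j}\}\ge2\mu/3 .$$

Join the maximizers into $y\in\mathbb R^X$, and write $4m(y-\mathbf 1)=\sum_a\lambda_a(s_a-s_0)$. Consider the integer vector

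$$z=4m\mathbf 1+ms_0+\sum_a\lceil\lambda_a\rceil(s_a-s_0)=4my+m\bar s .$$

Since $u\le m$, the vector $\bar s$ is a convex combination of the $s_a$. Thus $z\ge0$, and $z$ has size at most $n$. It lies in the cell, because it differs by an element of $E$ from a convex combination of points of the cell.

In each type, $z$ has at most $5m\mu$ items, of which at least $8m\mu/3$ lie in $U^i_j$. So $f(z)=1$, a contradiction. Hence $d=\Omega(q/\log n)$, which gives the stated bound. ∎

### 5.4. Randomized Protocols

Determinism in Corollary 2 is also necessary. The example follows Dixon's (1976) use of designs.

**Theorem 4.** *For every odd prime $n$ there is a $\pm1$ set function, with $m=n^2$, that has a bounded-error randomized $O(\log n)$-bit protocol, while every ensemble with error $1/3$ satisfies $d\log n+\log(1+W)=\Omega(n\log n)$.*

*Proof.* Let $X=\mathbb F_n^2$, and let $f$ be positive exactly on a chosen subfamily of the $n^{(n+1)/2}$ graphs of polynomials of degree below $n/2$. A party holding more than $n/2$ items knows the only graph that the input could be. A randomized equality test then finishes the protocol.

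A function of rank at most $r$ is specified by $m$ real $r\times r$ shift matrices and two vectors. Its values are polynomials of degree at most $n+2$ in these entries. Such functions therefore have $2^{O(r^2n^3\log n)}$ sign patterns on the graphs. Some subfamily thus requires $r=n^{\Omega(n)}$. Apply Theorem 2 with $\varepsilon=1/3$. ∎

## 6. Conclusions

Up to a quasi-polynomial, boosted Set-Trees represent exactly the set functions that are close to low Hankel rank. These include everything computed deterministically through a narrow bottleneck, and interval attention on a single key suffices for the simulation. It remains open whether the overhead can be made polynomial, and whether protocols can be simulated by shallow forests with a constant voting margin.

## Supplementary Material: Proof of Lemma 1

The algebra acts on its dual by $(a\varphi)(b)=\varphi(ab)$. For $u_1,\dots,u_D$ in the unit ball of $R$, define the set of approximate joint eigenvalues

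$$\Sigma_\xi(u)=\{z\in\mathbb C^D:\ \text{some }\varphi\in R^*\text{ with }\|\varphi\|=1\text{ has }\|(u_j-z_j)\varphi\|\le\xi\text{ for all }j\}.$$

We first bound polynomials in $u$ by their values on this set, at a cost exponential in $D$. We then show that $D=O(k^7)$ random elements can stand in for the whole algebra.

### A.1. Few Elements

**Lemma 3.** *For $0<\xi\le1$ and every polynomial $h$,*

$$\|h(u)\|\le(CD/\xi)^{2D}\sup_{\Sigma_\xi(u)}|h|,$$

*where $C$ is an absolute constant.*

*Proof.* We use the following formula of the holomorphic functional calculus (Bourbaki, 1967, Ch. I, §4). Let $y:\mathbb C^D\to\mathbb C$ be smooth, compactly supported and equal to $1$ near the joint spectrum of $u$. Let $\sigma_j:\mathbb C^D\to R$ be smooth, with $y+\sum_j(z_j-u_j)\sigma_j=1$. Then $\Omega=\det(\partial\sigma_j/\partial\bar z_l)$ vanishes off the support of $y$, and

$$h(u)=\frac{D!}{\pi^D}\int h(z)\,\Omega(z)\,dV(z). \tag{2}$$

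Put $t=\xi/6$. Take a smooth product partition of unity $(\omega_p)$, indexed by the lattice $t\,\mathbb Z[\sqrt{-1}]^D$, with

$$\operatorname{supp}\omega_p\subseteq\{\|z-p\|_\infty<2t\},\qquad\sum_p|\partial\omega_p/\partial\bar z_l|=O(1/t).$$

For $p\notin\Sigma_{4t}$, duality gives $a^p_j\in R$ with $\sum_j(p_j-u_j)a^p_j=1$ and $\sum_j\|a^p_j\|\le1/(4t)$. On $\|z-p\|_\infty<2t$, the element $b_p(z)=\sum_j(z_j-u_j)a^p_j$ is within $1/2$ of $1$. It therefore has a holomorphic inverse of norm at most $2$. Set

$$y=\sum_{p\in\Sigma_{4t}}\omega_p,\qquad\sigma_j=\sum_{p\notin\Sigma_{4t}}\omega_p\,a^p_j\,b_p^{-1}.$$

The joint spectrum lies in $\Sigma_0$, so these functions satisfy the hypotheses of (2). The support of $y$ lies in $\Sigma_\xi$, which is contained in the polydisc of radius $2$. Finally, $\|\partial\sigma_j/\partial\bar z_l\|=O(t^{-2})$, so $\|\Omega\|\le D!\,O(t^{-2})^D$. Substitute into (2). ∎

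### A.2. From Few Elements to All

Fix

$$b=3(k+1)^2(3k+1)+1,\qquad M=2k3^kb .$$

Choose a family $\mathcal A$ of $M$ subsets of $\{1,\dots,D\}$, none of which is covered by $b+k$ others. Random subsets of density $1/(b+k+1)$ achieve this with $D=O((b+k)^2\log M)=O(k^7)$.

Since $r,D,M\le2^{O(k)}$, we may choose $C_0$ so that $1/\eta$ exceeds $75rDM$, $4^{k+1}$ and $C(D+1)$. Put

$$\mu=\eta^{3k+1},\qquad\xi=\mu^{k+1}.$$

**Lemma 4.** *For $\|g\|\le1$ there are $u_1,\dots,u_D$ in the unit ball of $R$ with the following property. For every $(z_0,z)\in\Sigma_\xi(g,u)$, some $\eta$-character $\theta$ satisfies $|\theta(g)-z_0|\le\eta$.*

*Proof.* **Step 1: eigenvectors give characters.** For $0\ne\psi\in R^*$, define a seminorm on $R$ and its maximum by

$$|a|_\psi=\operatorname{dist}(a\psi,\mathbb C\psi)/\|\psi\|,\qquad\gamma(\psi)=\max_{\|a\|\le1}|a|_\psi .$$

Choose a unit vector $e\in R$ with $\psi(e)=\|\psi\|$, and put $\theta_\psi(a)=\psi(ae)/\|\psi\|$. Then $\|\theta_\psi\|=\theta_\psi(1)=1$, and

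$$\|a\psi-\theta_\psi(a)\psi\|\le2|a|_\psi\|\psi\|.$$

Evaluating at $a'e$, for $a'\in R$, shows that $\theta_\psi$ is an $\eta$-character whenever $\gamma(\psi)\le\eta/2$.

If $u$ is uniform in the unit ball of $R$ and $\gamma(\psi)>0$, then for all $a\in R$ and $t>0$,

$$\Pr\big[|a+u|_\psi\le t\big]\le2rt/\gamma(\psi). \tag{3}$$

Indeed, Hahn–Banach gives a real-linear functional $\ell$ with $|\ell|\le|\cdot|_\psi$ and maximum $\gamma(\psi)$ on the ball. The density of $\ell(u)$ is even, and by Brunn's theorem its $(2r-1)$-th root is concave on its support. The density is therefore at most $r/\gamma(\psi)$.

**Step 2: choosing the elements.** Draw the $u_j$ independently and uniformly from the unit ball. For $A\in\mathcal A$ put $w_A=D^{-1}\sum_{j\in A}u_j$. Fix a $\xi$-net $G$ of the disc of radius $2$, with at most $25/\xi^2$ points.

A *record* consists of disjoint $I,J\subseteq\mathcal A$ with $|I\cup J|\le k$, a value $\zeta_0\in G$, and values $\zeta_A\in G$ for $A\in I\cup J$. There are at most $(3M|G|)^{k+1}\le\xi^{-3(k+1)}$ records. For a record, write

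$$v_A=w_A-\zeta_A,\qquad v^I=\prod_{A\in I}v_A,$$

so that $\|v_A\|\le3$. Let $\varphi$ maximize $\|v^I\varphi\|$ subject to

$$\|\varphi\|\le1,\qquad\|(g-\zeta_0)\varphi\|\le2\xi,\qquad\|v_A\varphi\|\le2\xi\quad(A\in J). \tag{4}$$

Break ties lexicographically, so that $\psi=v^I\varphi$ is a measurable function of $(w_A)_{A\in I\cup J}$. Call $A\notin I\cup J$ *bad* for the record if $\psi\ne0$, $\gamma(\psi)>\eta/2$ and $|w_A|_\psi\le\eta^3$.

Fix a record and $b$ distinct sets outside $I\cup J$. Each has a private index that lies in none of the other $b-1$ sets and in no set of the record. Condition on all the $u_j$ except those at the $b$ private indices. Then $\psi$ is fixed, and the $b$ sets are bad independently. By (3), each is bad with probability at most $4rDη^2\le\eta/M$.

The probability that some record has $b$ bad sets is thus at most $\xi^{-3(k+1)}\eta^b=\eta<1$. Fix $u$ so that no record does.

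**Step 3: many products survive.** Let $(z_0,z)\in\Sigma_\xi(g,u)$, and suppose that no $\eta$-character is as required. Round $z_0$ and each $D^{-1}\sum_{j\in A}z_j$ to points $\zeta_0,\zeta_A\in G$. Each pair $(I,J)$ now defines a record, with vectors $\varphi_{I,J}$ and $\psi_{I,J}$. The functional witnessing $(z_0,z)\in\Sigma_\xi$ satisfies (4), so $\|\psi_{\emptyset,J}\|=1$.

If $\psi=\psi_{I,J}$ has norm at least $\eta^{3k}$, then

$$|\theta_\psi(g)-z_0|\le\xi+2\cdot3^k\xi/\eta^{3k}\le\eta .$$

By our supposition and Step 1, it follows that $\gamma(\psi)>\eta/2$.

Choose $K\subseteq\mathcal A$ of size $k$ such that no $A\in K$ is bad for any disjoint $I,J\subseteq K\setminus\{A\}$. This is possible because $k$ independent uniform draws fail with probability at most $(k^2+k3^{k-1}b)/M<1$.

We claim that, for disjoint $I,J\subseteq K$,

$$\|\psi_{I,J}\|\ge\eta^{3|I|}. \tag{5}$$

Argue by induction on $|I|$. If (5) holds for $(I,J)$, then $\gamma(\psi_{I,J})>\eta/2$. A set $A\in K\setminus(I\cup J)$ is not bad, and the constraints (4) do not depend on $I$. Therefore

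$$\|\psi_{I\cup\{A\},J}\|\ge\|v_A\psi_{I,J}\|\ge\eta^3\|\psi_{I,J}\| .$$

**Step 4: the dimension bound.** Since $2^k>r$, there is a nontrivial relation $\sum_{I'\subseteq K}c_{I'}v^{I'}=0$. Choose $I$ to maximize $|c_I|\mu^{|I|}$, and scale the relation so that $c_I=1$. Apply it to $\varphi=\varphi_{I,K\setminus I}$.

- The term $I'=I$ has norm at least $\eta^{3k}$, by (5).
- If $I'\subsetneq I$, then $|c_{I'}|\le\mu$, so its term has norm at most $3^{|I'|}\mu$.
- If $I'\not\subseteq I$, then $|c_{I'}|\le\mu^{-k}$, and (4) gives $\|v^{I'}\varphi\|\le2\xi\,3^{|I'|}$. Its term has norm at most $2\cdot3^{|I'|}\mu$.

Summing gives $\eta^{3k}\le2\cdot4^k\mu<\eta^{3k}$, a contradiction. ∎

*Proof of Lemma 1.* Take $u$ from Lemma 4. On $\Sigma_\xi(g,u)$ we have $|z_0|\le\rho(g)+\eta$. Lemma 3, applied to the $D+1$ elements $(g,u)$ and to $h=z_0^s$, gives

$$\|g^s\|\le\xi^{-4(D+1)}(\rho(g)+\eta)^s .$$

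Thus $\kappa=4(D+1)(k+1)(3k+1)=O(k^9)$ suffices. ∎
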